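# Tolerant closeness testing from distributed measurements: an exponential trade-off between data and users

Claude

*Autonomous unpublished manuscript*

## Abstract

A center holds $m$ samples from an unknown distribution $q$ on $k$ elements, and each of $n$ users can send $\ell$ bits about one sample from an unknown distribution $p$. Canonne and Singh (2026) showed how to test whether $p=q$ in this model. We ask what changes when the center must also accept distributions that are merely close. For any fixed $0<\tau<\varepsilon<1$, we prove that $\mathrm{TV}(p,q)\le\tau$ can be distinguished from $\mathrm{TV}(p,q)\ge\varepsilon$ if and only if, up to constant factors,
$$\min(m,n)\cdot\log\big(2+\min(k,\,n2^\ell/k)\big)\gtrsim k .$$
With one-bit messages and $k/\log k\ll m\ll k$, the optimal number of users is therefore $k\,e^{\Theta(k/m)}$, compared with $O(k^2/m)$ without tolerance. Our protocol is noninteractive. The lower bound holds even if the dataset is published and the users interact on a blackboard.

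## 1. Introduction

A hospital has bought $m$ records, and wants to know whether they resemble its own patients. It can query $n$ patients' devices, each of which answers with a few bits. No purchased dataset matches a population exactly, so a useful test has to pass one that is slightly off and fail one that is badly off.

The hospital can spend its budget on more records or on more devices. For testing exact equality, Canonne and Singh (2026) show that one substitutes for the other at a modest rate: over a wide range of parameters, half as many records can be made up for by twice as many devices. Their guarantee does not cover datasets that are slightly off. This leads to our question.

> How many users does it take to make up for a smaller dataset, if the test must accept every $q$ that is close to $p$?

We show that the exchange rate becomes exponential.

**The formal setting.** The distributions $p,q$ are on $[k]$, and $1\le\ell\le\log_2k$. The center has a dataset $S$ of $m$ i.i.d. samples from $q$. Each of $n$ users has one independent sample from $p$. We consider two kinds of protocols.

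- In a *noninteractive* protocol, each user sends $\ell$ bits computed from its sample and a shared random seed. The center decides using $S$, the seed and the messages. This is the model of Canonne and Singh, with no limit on the seed length.
- In an *interactive* protocol, $S$ and the seed are public. Users write on a blackboard, possibly many times, in an order determined by the public information. Each user writes at most $\ell$ bits in total.

A protocol is *valid* for $(\tau,\varepsilon)$ if it accepts when $\mathrm{TV}(p,q)\le\tau$ and rejects when $\mathrm{TV}(p,q)\ge\varepsilon$, each with probability at least $9/10$.

### 1.1. Our results

There are two baselines, which we state for constant $\tau,\varepsilon,\ell$. Without tolerance, $O(k^2/m\vee k)$ users suffice once $m\gtrsim k^{2/3}$ (Canonne and Singh, 2026). Without communication constraints, tolerant testing takes $\Theta(k/\log k)$ samples from each distribution (Valiant and Valiant, 2011). Running that tester on samples obtained by distributed simulation (Acharya et al., 2020b) takes $O(k^2/\log k)$ users.

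Our main theorem determines the feasible pairs $(m,n)$ up to constant factors. Throughout, $\theta\in(0,1)$ is an arbitrary fixed number, constants may depend on $\theta$, and $k$ is at least a sufficiently large constant.

**Theorem 1.** *Let $\varepsilon\le1-\theta$ and $\theta\varepsilon\le\tau\le(1-\theta)\varepsilon$, and put $N=k\wedge(n2^\ell\varepsilon^2/k)$. There are constants $c,C>0$ such that:*

- *if $(m\wedge n)\log(2+N)\ge Ck/\varepsilon^2$, a valid noninteractive protocol exists;*
- *if $(m\wedge n)\log(2+N)\le ck/\varepsilon^2$, no valid protocol exists, even an interactive one.*

This covers every fixed pair $0<\tau<\varepsilon<1$, as well as vanishing $\varepsilon$. When the dataset is the scarce resource, the users enter the condition only through a logarithm. Solving for $n$ gives the following.

**Corollary 2.** *In the setting of Theorem 1, let $K=k/(m\varepsilon^2)$. There are constants $c',C'>0$ such that, for $C'\ell\le K\le c'\log k$, the optimal number of users, with or without interaction, is*
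$$n=\frac{k}{\varepsilon^2}\,e^{\Theta(K)}.$$

For example, take $\ell=1$, $\tau=0.01$ and $\varepsilon=0.99$. With $Ck$ records, $O(k)$ users suffice. Noninteractive protocols need that many even to test exact equality to a known $q$ (Acharya et al., 2020a), so here tolerance costs nothing. With $ak/\log k$ records, for a large constant $a$, the answer is $k^{1+\Theta(1/a)}$ users, whereas exact equality can be tested with $O(k\log k)$.

Theorem 1 follows from Theorems 6 and 7, which allow tolerances as small as $\theta\varepsilon^2$.

**Possible extensions and future directions.** For $\varepsilon^2\lesssim\tau\ll\varepsilon$, our upper bound contains a factor $(\varepsilon/\tau)^4$ that the lower bound does not. We do not treat $\tau\ll\varepsilon^2$. We also make no attempt to optimize the seed length or the running time.

### 1.2. Overview of our techniques

Hashing to a small domain, the usual first step in distributed testing, is a poor fit here. It shrinks a diffuse difference much more than a concentrated one, so a close pair can end up farther apart than a far pair. Our protocol has two other ingredients.

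1. **Cancellations on a random tree.** Put the elements on the leaves of a binary tree in random order. Then $\|p-q\|_1$ is the total cancellation that occurs as sibling sets are merged. These cancellations have small second moments for every $p$ and $q$, so it suffices to watch a few nodes per level.
2. **An estimator with a tunable bias.** At each watched node we use an estimator with a parameter $d$. Its bias is what the plug-in estimator would have with $d$ times more samples, and its variance is $e^{O(d)}$ times larger. The dataset can thus shrink by a factor $d$ if the users watch $e^{O(d)}$ times more nodes.

The lower bound shows that this exponential cost is unavoidable. The difficulty is that the center sees samples across the whole domain, and may direct the users to the elements it finds most informative. We deal with this in three steps.

1. **A path and a shortcut.** We build close and far priors on $(p_x,q_x)$ that agree on every statistic that is affine in one argument and arbitrary in the other. A protocol can then gain only through second derivatives of its acceptance probability, and the communication constraint limits these.
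2. **Filtering.** We remove the low frequencies from the difference of the priors. This makes the remaining gain exponentially small.
3. **Decoys.** We add the same small component to both priors, placed where the remaining gain could be collected. This bounds the gain by the protocol's average Fisher information, however the users are directed.

### 1.3. Related work

Tolerant testing was introduced by Parnas et al. (2006). Its centralized complexity for distributions was studied by Valiant and Valiant (2011), Jiao et al. (2018) and Canonne et al. (2022); the last of these identified the scale $k\tau^2/\varepsilon^4$ used below. Estimating a smooth surrogate without bias, and proving lower bounds by matching moments, follows Lepski et al. (1999) and Wu and Yang (2016). We take the factorization $|\lambda-\mu|=|\sqrt\lambda-\sqrt\mu|(\sqrt\lambda+\sqrt\mu)$ from Jiao et al. (2018).

Nontolerant testing from $\ell$-bit messages against a known $q$ is treated by Acharya et al. (2020a,b, 2022). Andoni et al. (2019) and Diakonikolas et al. (2019) study nontolerant closeness testing with a limit on total communication. We know of no earlier result on tolerant testing in the model of Canonne and Singh.

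Our telescoping estimator is in the spirit of layered sketches (Indyk and Woodruff, 2005) and multilevel Monte Carlo (Giles, 2008). The trace bound in Lemma 8(a) is a form of the blackboard bounds of Han et al. (2018) and Barnes et al. (2020).

## 2. Preliminaries

We write $\wedge,\vee$ for minimum and maximum, and $\lesssim,\asymp$ for relations that hold up to constants. Let $\mathrm{Poi}(y;\lambda)=e^{-\lambda}\lambda^y/y!$, including for complex $\lambda$. Recall that $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Set
$$h=\varepsilon^2/\tau,\qquad M=k/h^2=k\tau^2/\varepsilon^4 .$$
We always assume $\theta\varepsilon^2\le\tau<\varepsilon$, so that $\varepsilon\le h\le1/\theta$.

### 2.1. Estimating one difference

The following centralized building block is proved in Appendix A.1.

**Lemma 3.** *For every $d\ge1$ there is a function $\hat G:\mathbb N^2\to\mathbb R$ with the following property. If $X\sim\mathrm{Poi}(\lambda)$ and $Y\sim\mathrm{Poi}(\mu)$ are independent, then*
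$$\frac{(\lambda-\mu)^2}{|\lambda-\mu|+C\big(\sqrt{(\lambda+\mu)/d}+1/d\big)}\le\mathbb E\,\hat G(X,Y)\le|\lambda-\mu|$$
*and*
$$\mathbb E\big(\hat G(X,Y)-|\lambda-\mu|\big)^2\le e^{Cd}(\lambda+\mu+1),$$
*where $C$ is an absolute constant.*

## 3. The main algorithm

Pad the domain so that $k=2^J$, and place its elements in uniformly random order on the leaves of a complete binary tree. Identify each node with the set of elements below it. Level $j$ has $k_j=k/2^j$ nodes, each of size $2^j$.

Let $\Delta=p-q$. For a node $B$ with children $B',B''$, define its cancellation
$$c_B=|\Delta(B')|+|\Delta(B'')|-|\Delta(B)| .$$
Since $\Delta([k])=0$, the cancellations sum to $\|\Delta\|_1$.

**Lemma 4.** *For each node $B$ at level $j\ge1$, we have $\mathbb E\,c_B^2\le2\|\Delta\|_1^2/k_j^2$.*

*Proof.* We have $0\le c_B\le2(|\Delta(B')|\wedge|\Delta(B'')|)$, so
$$c_B^2\le4\sum_{x\in B',\,x'\in B''}|\Delta_x||\Delta_{x'}|.$$
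An ordered pair of distinct elements falls in $B'\times B''$ with probability $4^{j-1}/(k(k-1))\le1/(2k_j^2)$. ∎

The protocol has parameters $d\ge1$, $t>0$ and $1\le D\le k$. Write $t_j=t/2^j$ and $D_j=k_j\wedge\lceil2^{j/2}D\rceil$.

**Algorithm 1: Tolerant closeness testing (users).**

1. From the seed, draw the tree. For each $1\le j\le J$, independently draw a uniformly random set $A_j$ of $D_j$ nodes at level $j$. A non-root node is *watched* if it or its parent was drawn.
2. Split the watched nodes of each level $j$ into as few groups as possible of at most $2^\ell-1$ nodes. Using the seed, assign $\mathrm{Poi}(t_j)$ fresh users to each group.
3. Each user sends the index of the node in its group that contains its sample, or $0$ if there is none.

**Algorithm 2: Tolerant closeness testing (center).**

1. For each level $j<J$, take $\mathrm{Poi}(t_j)$ fresh samples from $S$.
2. For a watched node $B$ at level $j$, let $X_B$ be the number of users who reported $B$, and $Y_B$ the number of level-$j$ samples in $B$. Put $Z_B=\hat G(X_B,Y_B)/t_j$. At the root, put $Z_B=0$.
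3. Compute
$$T=\sum_{j=1}^J\frac{k_j}{D_j}\sum_{B\in A_j}(Z_{B'}+Z_{B''}-Z_B),$$
and accept if and only if $T\le(2+\theta/2)\tau$.

We first analyze $T$ as if users and records never ran out.

**Lemma 5.** *In expectation, the protocol uses at most $2t$ records and $O(t+tD/2^\ell)$ users. For some $\beta\lesssim\sqrt{k/(td)}+k/(td)$,*
$$\frac{\|\Delta\|_1^2}{\|\Delta\|_1+\beta}\le\mathbb E\,T\le\|\Delta\|_1,\qquad
\operatorname{Var}T\lesssim\frac{\|\Delta\|_1^2+e^{Cd}(k/t+k^2/t^2)}{D}.$$

*Proof.* Level $j$ has $O(1+2^{j/2}D/2^\ell)$ groups, each with $t2^{-j}$ users in expectation. Summing over $j$ bounds the number of users. The number of records is bounded in the same way.

For the analysis, generate counts for the unwatched nodes too. Given the tree, all counts are independent Poisson variables, and they are independent of the sets $A_j$. Given the tree and the counts, the mean of $T$ telescopes to $T_0=\sum_xZ_{\{x\}}$. Lemma 3 and Cauchy–Schwarz now give the bounds on $\mathbb E\,T$.

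Put $U=e^{Cd}(2k/t+k^2/t^2)$. For every tree and every level $j$, Lemma 3 gives
$$\sum_{B\text{ at level }j}\mathbb E(Z_B-|\Delta(B)|)^2\le e^{Cd}\,\frac{2t_j+k_j}{t_j^2}=\frac{U}{k_j}.\tag{1}$$
In particular, $\operatorname{Var}T_0\le U/k\le U/D$.

It remains to bound the variance due to sampling the sets $A_j$. A level with $D_j=k_j$ contributes nothing. By (1) and Lemma 4, any other level contributes at most
$$\frac{k_j}{D_j}\sum_{B\text{ at level }j}\mathbb E(Z_{B'}+Z_{B''}-Z_B)^2\lesssim\frac{\|\Delta\|_1^2+U}{2^{j/2}D}.$$
These contributions sum geometrically. ∎

**Theorem 6.** *Let $\theta\varepsilon^2\le\tau\le(1-\theta)\varepsilon$. There is a constant $C_1$ such that, for every $d\ge1$ with $D:=e^{C_1d}(\varepsilon/\tau)^4\le k$, a valid noninteractive protocol exists with*
$$m=O\Big(\frac Md\Big),\qquad n=O\Big(\frac Md\Big(1+\frac{D}{2^\ell}\Big)\Big).$$

*Proof.* Take $t$ to be a sufficiently large constant times $M/d$. Then $\beta\le\theta h$ and $\operatorname{Var}T\lesssim(\|\Delta\|_1^2+e^{O(d)}h^2)/D$.

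In the close case, $\mathbb E\,T\le2\tau$. In the far case $\|\Delta\|_1\ge2\varepsilon$, so
$$\mathbb E\,T\ge\frac{2\varepsilon}{2\varepsilon+\theta h}\|\Delta\|_1=\frac{2\tau}{2\tau+\theta\varepsilon}\|\Delta\|_1\ge\Big(1+\frac\theta2\Big)\frac\tau\varepsilon\|\Delta\|_1 .$$
In both cases the mean is on the correct side of the threshold, at distance $\Omega(\tau\vee\frac\tau\varepsilon\|\Delta\|_1)$ from it. Since $(h/\tau)^2=(\varepsilon/\tau)^4$, Chebyshev's inequality bounds the error probability by $0.05$ when $C_1$ is large.

Finally, provide $100$ times the expected numbers of users and records, and reject if either runs out. This adds at most $0.02$ to the error probability. ∎

## 4. The lower bound

**Theorem 7.** *Let $\varepsilon\le1-\theta$ and $\theta\varepsilon^2\le\tau<\varepsilon$. Every valid interactive protocol satisfies*
$$(m\wedge n)\,\log\Big(2+\Big(k\wedge\frac{n2^\ell}{M}\Big)\Big)\gtrsim M .$$

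We use instances $p=v/\|v\|_1$ and $q=u/\|u\|_1$, where $v,u\in[1,\infty)^k$. In place of $S$, we publish independent counts $Y_x\sim\mathrm{Poi}(\lambda u_x)$ with $\lambda=10m/k$. Their total is at least $m$ with probability at least $0.99$. In that event, $m$ of the counted samples, taken in random order, have the law of $S$.

Let $\Phi(v,Y)$ be the resulting acceptance probability, given $v$ and $Y$.

### 4.1. What the communication constraint limits

**Lemma 8.** *There are nonnegative functions $I_x(v,Y)$, $x\in[k]$, with the following properties. Fix $v$ and $Y$, and let $f$ denote $\Phi$ as a function of $v_x$ alone.*

*(a) $|f''(v_x)|\le I_x(v,Y)$, and $\sum_xI_x(v,Y)\le2n2^\ell/k$.*

*(b) The function $f$ extends analytically to $\operatorname{Re}w>1-k$. If $|w|\le v_x$ and $\gamma:=v_x-\operatorname{Re}w\le k/2$, then $|f(w)|\le e^{2n\gamma/k}$ and*
$$|f(w)-f(v_x)-(w-v_x)f'(v_x)|\lesssim e^{2n\gamma/k}\,|w-v_x|^2\,I_x(v,Y).$$

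*Proof.* We may fix all random coins and average over them at the end. Let $V=\|v\|_1\ge k$. The inputs that produce a given transcript form a product set $E_1\times\dots\times E_n$, so the transcript has probability $P=\prod_i(v(E_i)/V)$. Define
$$r_i=\frac{\mathbf 1\{x\in E_i\}}{v(E_i)},\qquad L=\sum_ir_i-\frac nV,\qquad Q=L^2+\sum_ir_i^2+\frac n{V^2},\qquad I_x=\mathbb E\,Q.$$
The derivatives of $P$ in $v_x$ are $P'=PL$ and $P''=P\,(L^2-\sum_ir_i^2+n/V^2)$. Hence $|f''|\le I_x$. Since $P''$ sums to zero over transcripts, we also have $I_x=2\,\mathbb E\sum_ir_i^2$.

The sum of $r_i^2$ over $x$ is $|E_i|/v(E_i)^2\le1/v(E_i)$. Moreover,
$$\mathbb E\frac1{v(E_i)}=\frac1V\sum_{\text{transcripts}}\ \prod_{i'\ne i}p(E_{i'})\le\frac{2^\ell}{V},$$
because at most $2^\ell$ transcripts are possible once the other users' inputs are fixed. This proves (a).

For (b), put $z=w-v_x$. Replacing $v_x$ by $w$ multiplies $P$ by
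$$\Pi=(1+z/V)^{-n}\prod_i(1+zr_i),$$
which is analytic in the stated half-plane. Since $|w|\le v_x$, each $|1+zr_i|$ is at most $1$. Also $|1+z/V|\ge1-\gamma/k$. Therefore $|\Pi|\le e^{2n\gamma/k}$.

If $|z|^2Q\le1/4$, then $\log\Pi=zL+O(|z|^2Q)$, so $|\Pi-1-zL|\lesssim|z|^2Q$. Otherwise,
$$|\Pi-1-zL|\le|\Pi|+1+|z|\sqrt Q\lesssim e^{2n\gamma/k}|z|^2Q.$$
Multiply these bounds by $P$ and sum over the accepting transcripts. ∎

### 4.2. A path and a shortcut

We will draw the pairs $(v_x,u_x)$ i.i.d. from a prior. Inside integrals, $(v,u)$ denotes a single such pair. Put
$$\alpha=(1+\theta)\varepsilon,\qquad R=\Big\lceil\frac{1600\,\varepsilon}{\theta\tau}\Big\rceil,\qquad a_j=2\Big(\frac{1+\alpha}{1-\alpha}\Big)^j\quad(0\le j\le R).$$
Since $\alpha\le1-\theta^2$ and $\alpha R\lesssim h\lesssim1$, we have $2\le a_j\le2+O(h)$.

For $i<j$, define an *edge* measure and a *loop* measure of equal mass:
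$$e_{ij}=\frac{\delta_{(a_i,a_j)}+\delta_{(a_j,a_i)}}{a_j-a_i},\qquad o_{ij}=\frac{\delta_{(a_i,a_i)}+\delta_{(a_j,a_j)}}{a_j-a_i}.$$
Let $\nu_0,\nu_1$ be the probability measures
$$\nu_0\propto e_{0R}+\sum_{j=1}^Ro_{j-1,j},\qquad\nu_1\propto o_{0R}+\sum_{j=1}^Re_{j-1,j}.$$
They are symmetric in $(v,u)$ and have the same marginals.

For any function $g$, we have $\int v\,g(u)\,d(e_{ij}-o_{ij})=g(a_i)-g(a_j)$, and this telescopes along the path. So $\sigma=\nu_1-\nu_0$ annihilates both $g(u)$ and $v\,g(u)$. Let $\sigma_j$ be the restriction of $\sigma$ to $v=a_j$, viewed as a measure in $u$. We have shown that
$$\sum_j\sigma_j=0,\qquad\sum_ja_j\sigma_j=0.\tag{2}$$
By symmetry, each $\sigma_j$ also annihilates affine functions of $u$.

The integral of $|u-v|$ is $2$ under every edge measure. The integral of $v$ is $1/\alpha$ under $e_{j-1,j}$ and $o_{j-1,j}$, and at most $1/\alpha$ under $e_{0R}$ and $o_{0R}$. Writing $\bar v=\int v\,d\nu_i$, we obtain
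$$\int|u-v|\,d\nu_0\le\frac{2\alpha\bar v}{R},\qquad\int|u-v|\,d\nu_1\ge\frac{2\alpha\bar vR}{R+1},\qquad\int(u-v)^2\,d(\nu_0+\nu_1)\lesssim\varepsilon^2.\tag{3}$$
For the last bound, note that $|u-v|\lesssim\varepsilon$ under $\nu_1$, while under $\nu_0$ it is $O(h)$ and has mean $O(\tau)$.

The next lemma, proved in Appendix A.2, lets us modify these priors slightly.

**Lemma 9.** *There is a constant $\eta\in(0,1)$ with the following property. Let $\zeta_0,\zeta_1$ be nonnegative measures on $[1,\infty)^2$ such that*
$$\int(u+v)\,d\zeta_i\le\eta,\qquad\int|u-v|\,d\zeta_i\le\eta\tau,\tag{4}$$
*and let $\pi_i$ be the normalization of $\nu_i+\zeta_i$. Then $\mathrm{TV}(p,q)\le\tau$ under $\pi_0^{\otimes k}$, and $\mathrm{TV}(p,q)\ge\varepsilon$ under $\pi_1^{\otimes k}$, each with probability at least $0.95$.*

### 4.3. Filtering

Let $\tilde\sigma_j$ be the even signed measure on $\mathbb R$ whose image under $s\mapsto1+s^2$ is $\sigma_j$. For $H\ge h$, write
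$$g_H(s)=g(s/H)/H,\qquad\omega(s)=H+|s^2-1|.$$
The following estimate is proved in Appendix A.3.

**Lemma 10.** *Suppose that $g$ and its first four derivatives are bounded in absolute value by $(1+|s|)^{-8}$. Then, for $i=0,1,2,3$ and with constants independent of $H$,*
$$\sum_j\int|\tilde\sigma_j*g_H|\,\omega^i\,ds\lesssim\varepsilon^2(H+H^2)^{i-2}.$$

Fix a smooth, even, compactly supported $\chi$ that equals $1$ on $[-1,1]$. Let $g$ be the function with Fourier transform $\chi$. Define a signed measure $F$ by placing, on each line $v=a_j$, the image of $\tilde\sigma_j*g_H$ under $s\mapsto1+s^2$. Its total mass is zero.

Take $H=C_2h$. Lemma 10 with $i=0,1$ shows that $|F|$ has mass $O(C_2^{-2})$ and that $\int|u-v|\,d|F|\lesssim\tau/C_2$. Fix $C_2$ so large that $|F|$ satisfies (4) with $\eta/2$ in place of $\eta$. From now on, $H\asymp h\lesssim1$.

In the variable $s$, the restriction of $\sigma-F$ to $v=a_j$ is
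$$\psi_j=\tilde\sigma_j-\tilde\sigma_j*g_H.$$
Its Fourier transform vanishes near zero. Together with (2), this gives
$$\sum_j\psi_j=\sum_ja_j\psi_j=0,\qquad\int d\psi_j=\int s^2\,d\psi_j=0.\tag{5}$$

**Lemma 11.** *For every $b\ge1$ there are real functions $\kappa_j$ such that*
$$\sum_j\int|\kappa_j|\,\omega^i\,ds\lesssim e^{-b/2}\varepsilon^2h^{i-2}\qquad(i=0,1,2,3)\tag{6}$$
*and*
$$\int\Psi\,d\psi_j=\int\operatorname{Re}\Psi(s+\mathrm iHb)\,\kappa_j(s)\,ds\tag{7}$$
*for every $\Psi$ that is real on $\mathbb R$ and analytic, with polynomial growth, on the strip $|\operatorname{Im}z|\le Hb$.*

*Proof.* The Poisson formula for a strip says that, on $\mathbb R$, $\Psi$ is the convolution of $\operatorname{Re}\Psi(\cdot+\mathrm iHb)$ with $\frac1{2Hb}\operatorname{sech}\frac{\pi s}{2Hb}$. This kernel has Fourier transform $1/\cosh(Hb\xi)$. So (7) holds with $\kappa_j=\tilde\sigma_j*\tilde g_H$, where $\tilde g$ has Fourier transform $(1-\chi(\xi))/\cosh(b\xi)$.

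That transform is supported on $|\xi|\ge1$, and its derivatives of order at most $8$ are $O(b^8e^{-b|\xi|})$. Hence $\tilde g$ and its first four derivatives are $O(e^{-b/2}(1+|s|)^{-8})$. Lemma 10 now gives (6). ∎

### 4.4. Decoys, and the proof of Theorem 7

Set
$$b=k^{1/3}\wedge\frac{k}{80H^2(m\wedge n)}.$$
If $b<1$, then $m\wedge n\gtrsim M$ and we are done. So assume $b\ge1$. Define
$$w(s)=1+(s+\mathrm iHb)^2,\qquad w^+(s)=1+s^2+H^2b^2.$$
These satisfy
$$|w|\le w^+,\qquad w^+-\operatorname{Re}w=2H^2b^2\le k/2,\qquad|w-w^+|+|w^+-2|\lesssim b^2\omega.\tag{8}$$

**The priors.** Start from the measure $e^{b/2}\omega(s)^2|\kappa_j(s)|\,ds$ on pairs $(j,s)$. Let $\Lambda$ be its image under the following randomized map to $(v,u)$.

- If $m\le n$, take $u=w^+(s)$, and take $v$ uniform on $[2,a_R]$.
- If $n<m$, take $u=a_j$. With probability $1/2$ take $v=w^+(s)$, and otherwise take $v$ uniform between $2$ and $w^+(s)$. In this case, also swap the two coordinates of $F$.

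By (6) and (8), $\Lambda$ has mass $O(\varepsilon^2)$, and
$$\int(|u-2|+|v-2|)\,d\Lambda\lesssim b^2\varepsilon^2h=b^2h^2\tau.$$
So for a small constant $c_0>0$, the measure $c_0\Lambda/(bh)^2$ satisfies (4) with $\eta/2$. Let $F_+$ and $F_-$ be the positive and negative parts of $F$, and apply Lemma 9 to
$$\zeta_0=F_++\frac{c_0\Lambda}{(bh)^2},\qquad\zeta_1=F_-+\frac{c_0\Lambda}{(bh)^2}.$$
These have the same mass, so $\pi_1-\pi_0$ is $\sigma-F$ times a number in $[1/2,1]$. The acceptance probabilities of a valid protocol under the two priors differ by at least $1/2$.

**Interpolation.** Let $\pi_t=(1-t)\pi_0+t\pi_1$ for $t\in[0,1]$. The acceptance probability under $\pi_t^{\otimes k}$ has derivative $\sum_x\mathbb E\,\Xi_x$ in $t$, where
$$\Xi_x=\int\sum_y\mathrm{Poi}(y;\lambda u)\,f_y(v)\,d(\pi_1-\pi_0)(v,u).$$
Here $f_y(v)$ is $\Phi$ at $v_x=v$ and $Y_x=y$. The weights and counts of the other elements are held fixed, and $\mathbb E$ averages over them.

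Let $\bar I_x(v,u)$ be the mean of $I_x$ when $v_x=v$ and $Y_x\sim\mathrm{Poi}(\lambda u)$. We claim that
$$|\Xi_x|\lesssim e^{-b/4}\Big(1\wedge b^4\int\bar I_x\,d\Lambda\Big).\tag{9}$$

*Case 1: $m\le n$.* Let $\Psi_y(s)=\mathrm{Poi}(y;\lambda(1+s^2))$. Up to normalization,
$$\Xi_x=\sum_y\sum_jf_y(a_j)\int\Psi_y\,d\psi_j.$$
By (8) and the choice of $b$,
$$|\Psi_y(s+\mathrm iHb)|\le e^{2\lambda H^2b^2}\,\mathrm{Poi}(y;\lambda w^+)\le e^{b/4}\,\mathrm{Poi}(y;\lambda w^+).\tag{10}$$
Since $|f_y|\le1$ and $\varepsilon\le h$, (6), (7) and (10) give the first bound in (9).

For the second bound, (5) allows us to subtract from each $f_y$ its tangent line at $2$. By Lemma 8(a), the remainder at $a_j$ is at most $O(h^2)$ times the average of $I_x$ over $v_x\in[2,a_R]$, with $Y_x=y$. Apply (7) and (10) again, and use $h\le\omega$. By the definition of $\Lambda$, the result is $O(e^{-b/4}\int\bar I_x\,d\Lambda)$.

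*Case 2: $n<m$.* Up to normalization,
$$\Xi_x=\sum_j\sum_y\mathrm{Poi}(y;\lambda a_j)\int f_y(1+s^2)\,d\psi_j(s).$$
We use Lemma 8(b) at the real point $w^+$, where $e^{2n\gamma/k}=e^{4nH^2b^2/k}\le e^{b/4}$. It gives $|f_y(w)|\le e^{b/4}$, and the same argument bounds $f_y(1+z^2)$ throughout the strip. So (6) and (7) give the first bound in (9).

By (5), we may again subtract the tangent line at $2$. Dropping the index $y$, the remainder at $w$ equals
$$\big[f(w)-f(w^+)-(w-w^+)f'(w^+)\big]+\big[f(w^+)-f(2)-(w^+-2)f'(2)\big]+(w-w^+)\big[f'(w^+)-f'(2)\big].$$
By Lemma 8(b) and (8), the first term is at most $O(e^{b/4}b^4\omega^2)$ times $I_x$ at $v_x=w^+$. By Lemma 8(a), the other two are at most $O(b^4\omega^2)$ times the average of $I_x$ between $2$ and $w^+$. Now (7) and the definition of $\Lambda$ give the second bound in (9).

**Summing over elements.** For every $t$ we have $\Lambda\lesssim(bh)^2\pi_t$ as measures. Hence
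$$\mathbb E\int\bar I_x\,d\Lambda\lesssim(bh)^2\,\mathbb E\,I_x,$$
where the expectation on the right is under the same law of $(v,Y)$ for every $x$. By (9) and Lemma 8(a),
$$\frac12\le\int_0^1\sum_x\mathbb E|\Xi_x|\,dt\lesssim b^6e^{-b/4}\Big(k\wedge\frac{n2^\ell}{M}\Big).$$
Thus $b\lesssim\log(2+(k\wedge n2^\ell/M))$. For large $k$ this rules out $b=k^{1/3}$. So $b\asymp M/(m\wedge n)$, which proves the theorem. ∎

### 4.5. Proofs of Theorem 1 and Corollary 2

Under the assumptions of Theorem 1, $M\asymp k/\varepsilon^2$. The impossibility statement is therefore Theorem 7.

Conversely, suppose that $(m\wedge n)\log(2+N)\ge Ck/\varepsilon^2$. Then either $N=k$ or $N\log(2+N)\ge C$, so $N$ exceeds any desired constant. Choose $d\asymp\log N$ with $d\ge1$ and $D\le\sqrt N$ in Theorem 6. For large $C$, both $m$ and $n$ exceed the required multiple of $M/d$. Also $n\ge Nk/(2^\ell\varepsilon^2)$, which exceeds the required multiple of $MD/(d2^\ell)$. This proves Theorem 1.

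For Corollary 2, validity forces $\log(2+N)\ge cK$. When $K\ge C'\ell$ with $C'$ large, this gives $n\ge(k/\varepsilon^2)e^{cK/2}$. In the other direction, $n=\lceil(k/\varepsilon^2)e^{CK}\rceil$ satisfies the sufficient condition whenever $CK\le\log k$. ∎

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 3

**A smooth absolute value.** Let $\rho(s)\propto(\sin(s/4)/s)^4$ be a probability density, and set
$$\varphi(s)=\int(|s+r|-|r|)\,\rho(r)\,dr.$$
Then $\varphi$ is even, $\varphi(0)=0$, $|\varphi'|\le1$ and $\varphi''=2\rho$. Jensen's inequality gives $\varphi(s)\ge|s|-O(1)$. Since $\rho(0)>0$, we also have $\varphi(s)\gtrsim s^2$ on any bounded interval. Hence
$$\frac{s^2}{|s|+O(1)}\le\varphi(s)\le|s|.$$

The density $\rho$ is entire, with $|\rho(z)|\lesssim e^{|\operatorname{Im}z|}$. So $\varphi_d(s)=\varphi(\sqrt d\,s)/\sqrt d$ is entire, and for real $s$ and complex $z$,
$$|\varphi_d(s+z)-\varphi_d(s)|\lesssim|z|\,e^{2\sqrt d|z|}.\tag{11}$$

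The product $\varphi_d(a-a')\varphi_d(a+a')$ is even in each of $a$ and $a'$. Therefore
$$G(\lambda,\mu)=\varphi_d(\sqrt\lambda-\sqrt\mu)\,\varphi_d(\sqrt\lambda+\sqrt\mu)=\sum_{i,j}G_{ij}\lambda^i\mu^j$$
is entire. Multiplying the bounds on the two factors shows that $G$ satisfies the inequalities claimed for $\mathbb E\,\hat G$. In particular, $\big|G-|\lambda-\mu|\big|\lesssim\sqrt{\lambda+\mu}+1$.

**An unbiased estimator.** With $(x)_i$ the falling factorial, define the finite sum
$$\hat G(x,y)=\sum_{i,j}G_{ij}\,(x)_i\,(y)_j.$$
By (11), $|G(\lambda,\mu)|=O_d(e^{|\lambda|+|\mu|})$ on $\mathbb C^2$. Cauchy's estimates give $|G_{ij}|=O_d(e^{i+j}/(i!\,j!))$, so $|\hat G(x,y)|=O_d((1+e)^{x+y})$. Thus $\hat G(X,Y)$ is square integrable, and its mean is $G(\lambda,\mu)$.

**The variance.** Parseval's identity for the Poisson–Charlier expansion (see Last and Penrose, 2011) gives
$$\operatorname{Var}\hat G(X,Y)=\sum_{(i,j)\ne(0,0)}\frac{\lambda^i\mu^j}{i!\,j!}\big(\partial_\lambda^i\partial_\mu^jG\big)^2.$$
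Let $W_1,W_2$ be independent standard complex Gaussians. Their monomials are orthogonal, with $\mathbb E|W_1|^{2i}=i!$. So the sum equals
$$\mathbb E\,\big|G(\lambda+\sqrt\lambda\,W_1,\ \mu+\sqrt\mu\,W_2)-G(\lambda,\mu)\big|^2.$$

Choose square roots with nonnegative real part. Then $|(\lambda+\sqrt\lambda W_1)^{1/2}-\sqrt\lambda|\le|W_1|$, and likewise for $\mu$. Put $W=|W_1|+|W_2|$. By (11), the difference inside the expectation is
$$O\big((\sqrt\lambda+\sqrt\mu)\,We^{2\sqrt dW}+W^2e^{4\sqrt dW}\big).$$
Its second moment is at most $e^{O(d)}(\lambda+\mu+1)$. Adding the squared bias completes the proof. ∎

### A.2. Proof of Lemma 9

Let $V=\|v\|_1$ and $V'=\|u\|_1$. The triangle inequality gives
$$\Big|\,2\,\mathrm{TV}(p,q)-\frac{\|u-v\|_1}{V}\Big|\le\frac{|V-V'|}{V}\le\frac{\|u-v\|_1}{V}.\tag{12}$$

Label each element by the component, $\nu_i$ or $\zeta_i$, from which it was drawn. Apply Chebyshev's inequality to the contributions of $\nu_i$, using (3), the symmetry of $\nu_i$ and $a_R\lesssim1$. Apply Markov's inequality to the contributions of $\zeta_i$, using (4). With probability at least $0.96$, for some $\xi=O(\eta+k^{-1/2})$,
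$$\Big|\frac Vk-\bar v\Big|\le\xi,\qquad\frac{|V-V'|}{k}\le\xi\varepsilon,\qquad\frac{\|u-v\|_1}{k}\ge\int|u-v|\,d\nu_i-\xi\varepsilon.$$
Take $\eta\le1/200$ small enough, and $k$ large enough, that $\xi\le\theta/2$. Recall that $\bar v\ge2$.

For $i=1$, we have $\alpha R/(R+1)\ge(1+\theta/2)\varepsilon$. So (3) and (12) give
$$\mathrm{TV}(p,q)\ge\varepsilon\,\frac{(1+\theta/2)\bar v-\xi}{\bar v+\xi}\ge\varepsilon.$$

For $i=0$, Markov's inequality gives $\|u-v\|_1\le100k(2\alpha\bar v/R+\eta\tau)$ with probability at least $0.99$. Since $V\ge k\bar v/2$, (12) gives
$$\mathrm{TV}(p,q)\le400\alpha/R+100\eta\tau\le\tau.\qquad∎$$

### A.3. Proof of Lemma 10

Fix $s$, and put
$$E(r)=\tfrac12\big(g_H(s-r)+g_H(s+r)\big),\qquad\Gamma(u)=E(\sqrt{u-1}).$$
Then $(\tilde\sigma_j*g_H)(s)=\int\Gamma\,d\sigma_j$. Each $\sigma_j$ annihilates affine functions. Expanding $\Gamma$ around $a_j$ and using (3), we get
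$$\sum_j|(\tilde\sigma_j*g_H)(s)|\lesssim\varepsilon^2\max_{2\le u\le a_R}|\Gamma''(u)|.$$
On this interval, $r=\sqrt{u-1}$ lies in $[1,1+O(h)]$.

If $H\le1$, the chain rule and $h\le H$ give
$$|\Gamma''(u)|\lesssim H^{-3}\sum_\pm\big(1+|s\pm1|/H\big)^{-8}.$$
For either sign, $\omega(s)\lesssim H(1+|s\pm1|/H)^2$. The integral against $\omega^i$ is therefore $O(H^{i-2})$ for $i\le3$.

If $H>1$, we use the fact that $E$ is even. We have $\Gamma''=\frac14(r^{-1}\partial_r)^2E$ and $E'(0)=E'''(0)=0$, so
$$|\Gamma''(u)|\le\max_{|r'|\le r}|E^{(4)}(r')|\lesssim H^{-5}(1+|s|/H)^{-8}.$$
Here $\omega(s)\lesssim H^2(1+|s|/H)^2$, so the integral against $\omega^i$ is $O(H^{2i-4})$ for $i\le3$.

In both cases the integral is $O((H+H^2)^{i-2})$, as required. ∎
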